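# Policies and Values Are Not Enough: An Exponential Lower Bound for Bounded-Memory Learning in Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that finding a very short optimal policy can require memory close to the size of the whole model. For every large $n$ and every $S$ between $n$ and $2^n$, we construct a family of deterministic, fully observed factored Markov decision processes of size at most $n^6S$ and horizon $O(n\log n)$. In each of them, $n$ bits describe an optimal policy and the optimal values at all reachable states. A simple model-based algorithm learns to act optimally in time polynomial in the size. Any algorithm with $S$ bits of memory needs $\Omega((4/3)^n)$ actions to have a constant chance of any payoff in a random member of the family, even with resets and unlimited computation. For reaching a goal in deterministic unfactored processes without resets, we show that the worst-case cost of small memory is quasi-polynomial.

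## 1 Introduction

A reinforcement learning agent needs memory for two purposes. It must hold the behavior that it has learned, and it must hold whatever it needs while searching for that behavior. Model-free methods rest on the hope that the second need is not much greater than the first. If a good policy and its values are simple, perhaps the agent can avoid recording the details of a complicated environment.

Kearns and Singh (2002) gave the first polynomial-time algorithm for near-optimal learning in general Markov decision processes (MDPs). Their algorithm, $E^3$, explores by planning in a partial model. They closed by asking for a version that keeps one or a few policies in place of the model, and for versions that handle large state spaces.

Each request has seen much progress. For large state spaces, Kearns and Koller (1999) extended $E^3$ to factored MDPs, whose dynamics are given by small local tables. Given a planning procedure, their algorithm is polynomial in the total size of these tables, which it estimates and stores. For unfactored MDPs, Strehl et al. (2006) showed that a few numbers per state-action pair suffice. They also proposed calling an algorithm *model-free* when its memory is much smaller than the model, a definition that remains standard (Jin et al., 2018; Chen et al., 2026). Such algorithms now match the rates of model-based ones in several tabular settings (Zhang et al., 2020; Li et al., 2021; Zurek & Chen, 2026).

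We show that the two requests cannot in general be met together. For every constant $\delta>0$, there are factored MDPs of size $N$ that are learnable in polynomial time, but in which every algorithm with $N^{1-\delta}$ bits of memory needs $2^{N^{\Omega(\delta)}}$ actions. The optimal policy and its values are not the obstacle. They have $n$-bit descriptions, and the memory that we rule out can exceed any given polynomial in $n$, the horizon and the length of a state. Nor is planning the obstacle, since small memory suffices if the dynamics can be queried at arbitrary states. The memory is needed for exploration.

The closest earlier separation is due to Sun et al. (2019). They proved an exponential gap in factored MDPs against algorithms that may inspect a state only through a given class of value functions. Their hard models have short descriptions, so the result says nothing about memory. We place no restriction on what the algorithm inspects or computes. Our bound therefore also covers replay buffers, novelty bonuses and compressed world models, provided that they fit in the memory. Other arguments for models use value functions that are more complex than the dynamics (Dong et al., 2020), or agents that must achieve many goals (Richens et al., 2025). Here the values are simple and there is one goal.

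Among memory lower bounds, Raz (2016) proved that learning an $n$-bit parity takes either quadratic memory or exponentially many examples. In realizable supervised learning the memory gap can only be polynomial, because $O(n/\epsilon)$ stored examples suffice to learn a class of $2^n$ hypotheses to error $\epsilon$. Edmonds, Poon and Achlioptas (1999) proved quasi-polynomial time bounds for small-memory automata searching directed graphs. Savitch's (1970) recursion prevents exponential bounds in that setting.

Our proof borrows several ideas. Cutting a run into intervals and taking a union bound over memory contents goes back to Borodin and Cook (1982). Losses that multiply across levels appear in pebbling (Lengauer & Tarjan, 1982), in the work of Edmonds et al., and in convex feasibility (Blanchard, 2024). Adding up a few cells of a large random table is a device of Maurer (1992) and Siegel (2004). The recursion in Lemma 2 is that of Christiani, Pagh and Thorup (2015).

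Two limitations should be kept in mind. The result is a worst-case one, for a constructed family. Also, the exponential bound uses factored structure, and does not conflict with the tabular results above.

Section 2 gives definitions, and Section 3 explains what a lower bound must overcome. Section 4 states and proves the main theorem. Section 5 treats unfactored MDPs, and Section 6 lists open problems.

## 2 Preliminaries and Definitions

Logarithms are to base 2. Our hard instances belong to a restricted class of factored MDPs.

**Definition 1** *A* **deterministic factored MDP** *has two actions, $0$ and $1$, and its state is a vector of binary variables.*

- *Each variable has a set of* **parents** *and a* **table***. The table gives the next value of the variable as a function of the action and the current values of its parents.*
- *The* **payoff** *in a state is the value of one designated variable.*
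- *The* **start state** *is the all-zero vector.*

*The* **size** *$N$ is the total number of table entries.*

This is the model of Kearns and Koller with all probabilities equal to 0 or 1. Note that no variable has more than $\log N$ parents.

Following Kearns and Singh, the *$\epsilon$-return mixing time* of a policy is the least time from which onward its average payoff, from any initial state, stays within $\epsilon$ of its limit.

**Definition 2** *An* **$S$-bit learner** *for a family of MDPs has a memory in $\{0,1\}^S$, initially zero. At each step it chooses an action and a new memory content. These may be arbitrary functions of the time, the current state, the current memory, and a random string drawn once and independently of the MDP. A learner* **with resets** *may also return to the start state, at the cost of one action.*

The learner is not charged for computation, for randomness, or for knowledge of the family. It pays only for what it retains from experience.

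## 3 Memory for Acting and Memory for Exploring

It is easy to force a large memory by making the optimal policy large. One can present many situations, each with its own correct action. This does not address the question of Kearns and Singh, since any agent must be allowed to store its policy. We therefore insist on a short optimal policy.

The usual hard instance with a short policy is a combination lock, which pays only if the agent types an $n$-bit password. But an ordinary lock can be picked one bit at a time with $O(n)$ memory, because the state reveals where the first error occurred.

We cannot simply hide the error. Every variable is observed, and a single table that examined the whole password would have $2^n$ entries. We need a lock that is built from small tables, displays every step of its computation, and can still be picked quickly only by an agent with a large memory.

## 4 Main Theorem

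**Theorem 1** *(Main Theorem) Let $n$ be sufficiently large, and let $S$ be an integer with $n\le S\le 2^n$. There are a number $T=O(n\log n)$ and a finite family $\{M_z\}$ of deterministic factored MDPs, with common parent sets, $O(n^4)$ variables and size $N\le n^6S$, such that the following hold.*

- *(Short solutions) In every $M_z$, each deterministic stationary policy has $\epsilon$-return mixing time at most $\lceil 2T/\epsilon\rceil$, and the optimal average payoff is at least $1/2$. One $n$-bit string determines a policy that is optimal from every state. The same string determines the optimal discounted action values at all states reachable from the start.*
- *(With a model) An $O(n^2S)$-bit learner acts optimally in every $M_z$ after at most $NT$ actions. Given the tables common to the family, its computation is polynomial in $N$.*
- *(With a simulator) If transitions can be queried at arbitrary states, then $O(n^2)$ queries and $O(n^4)$ bits suffice to find the optimal policy.*
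- *(With neither) Let $z$ be uniformly random. For every $S$-bit learner, even with resets, and every $\tau\ge1$,*

$$\Pr[\text{the learner receives any payoff within }\tau\text{ actions}]\le 8\tau\,(3/4)^n. \tag{1}$$

For the form quoted in the introduction, fix $0<\delta\le 1$ and take $S=\lceil n^{6/\delta}\rceil$. Then $N\le S^{1+\delta}$, so $S\ge N^{1-\delta}$ and $n=N^{\Omega(\delta)}$.

### 4.1 High-Level Sketch of the Proof

The agent types $x_1,\dots,x_n$ and then meets $n$ doors. Door $j$ opens if $x_j=F_j(x_1,\dots,x_{j-1})$, where $F_j$ is an unknown function. Anyone who knows these functions can compute the password from left to right. However, the doors are met from right to left, starting with door $n$, and the first closed door ends the attempt.

An agent stopped at door $j$ sees exactly what went wrong. But correcting $x_j$ changes the arguments of $F_{j+1},\dots,F_n$, so the doors already opened must be solved again. If each new value of $F_j$ were a fair coin, an opening of door $j$ would cost on average $3/2$ arrivals at it. These factors would multiply over the doors.

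In fact $F_j$ is the parity of a few cells in secret tables of size $O(S)$. An agent that records these tables soon stops being surprised. We choose the cells so that most new values of $F_j$ still act as fair coins over any stretch involving $O(S)$ arguments. An agent entering such a stretch with only $S$ bits cannot predict enough of the coins to remove the loss.

Throughout Section 4 we set

$$a=150S,\qquad K=100a,\qquad m=5(n+1),$$

and let $D=2^d$ be the power of two with $32K\le D<64K$. We write $x_{<j}$ for $(x_1,\dots,x_{j-1})$.

### 4.2 The Addressing Lemma

We first assign $m$ addresses of $d$ bits to each string, using only small tables. For $0\le j\le n-2$ and $1\le h\le m$, take a table

$$A_{j,h}:\{0,1\}^d\times\{0,1\}\to\{0,1\}^{md}.$$

Define maps $\Gamma_j:\{0,1\}^j\to(\{0,1\}^d)^m$ by letting $\Gamma_0$ be zero and setting

$$\Gamma_{j+1}(y,\beta)=\bigoplus_{h=1}^m A_{j,h}[\Gamma_j(y)_h,\beta],\qquad y\in\{0,1\}^j,\ \beta\in\{0,1\}. \tag{2}$$

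The *cells* of $y\in\{0,1\}^j$ are the $m$ pairs $(h,\Gamma_j(y)_h)$.

**Lemma 2** *(Addressing Lemma) The tables $A_{j,h}$ can be chosen so that, for every $j\le n-1$, every set $Y\subseteq\{0,1\}^j$ with $|Y|\le K$ has at least $\frac45m|Y|$ distinct cells.*

**Proof:** The claim holds for $j=0$. Suppose that it holds for some $j\le n-2$, and choose all entries of $A_{j,1},\dots,A_{j,m}$ independently and uniformly.

We first show that any $K$ or fewer values of $\Gamma_{j+1}$ are independent and uniform. Let $W$ be a nonempty set of at most $K$ pairs $(y,\beta)$. Choose $\beta$ for which $W_\beta=\{y:(y,\beta)\in W\}$ is nonempty. The strings of $W_\beta$ have more than $m|W_\beta|/2$ distinct cells, so some cell belongs to only one of them, say $y$. The sum (2) for $(y,\beta)$ then contains an entry used by no other member of $W$. Hence $\Gamma_{j+1}(y,\beta)$ is uniform and independent of the other values on $W$. Remove this pair and repeat.

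Now fix $Y\subseteq\{0,1\}^{j+1}$ of size $s\le K$, and reveal its $ms$ cells one at a time. Given the earlier cells, each is a repetition with probability at most $K/D\le1/32$. With $r=ms/5=(n+1)s$, the probability of at least $r$ repetitions is at most

$$\binom{5r}{r}32^{-r}\le(5e/32)^r\le2^{-(n+1)s}.$$

There are at most $2^{(n-1)s}$ such sets $Y$. The claim therefore fails for $j+1$ with probability at most $\sum_{s\ge1}4^{-s}<1$. Fix tables for which it holds. $\square$

These tables are common to the whole family, and the learner knows them.

### 4.3 The Hard MDPs

The secret $z$ consists of tables $z_{j,h}:\{0,1\}^d\to\{0,1\}$ for $1\le j\le n$ and $1\le h\le m$. It has $nmD=O(n^2S)$ bits, and every choice is allowed. Let

$$F_j(y)=\bigoplus_{h=1}^m z_{j,h}[\Gamma_{j-1}(y)_h],\qquad y\in\{0,1\}^{j-1}.$$

The *password* is the unique $w\in\{0,1\}^n$ with $w_j=F_j(w_{<j})$ for all $j$.

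We define a circuit $C_z$ on inputs $x\in\{0,1\}^n$. It first computes all the addresses $\Gamma_{j-1}(x_{<j})$ by Equation (2). It then sets $e_{n+1}=1$ and computes, for $j=n,n-1,\dots,1$,

$$u_{j,h}=e_{j+1}\wedge z_{j,h}[\Gamma_{j-1}(x_{<j})_h],\qquad e_j=e_{j+1}\wedge\Big[x_j=\bigoplus_h u_{j,h}\Big]. \tag{3}$$

Each $u_{j,h}$ is a *single* node, whose inputs are $e_{j+1}$ and $d$ address bits. Each output bit of a lookup in (2) is also a node with $d+1$ inputs. Parities are computed by binary trees. The circuit has $O(nm^2d)=O(n^4)$ nodes, fan-in at most $d+1$, and depth $\Delta=O(n\log n)$.

We say that $x$ *reaches* door $j$ if $e_{j+1}=1$, and *passes* it if $e_j=1$. Only $w$ passes door 1.

The MDP $M_z$ reads an input and runs this circuit in public. Let $T$ be the least power of two with $T\ge2(n+\Delta)$. The variables are the bits $x_i$, one bit for each node, and a binary clock that counts modulo $T$. They are updated as follows.

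- At clock value $i-1$, for $1\le i\le n$, the action is written to $x_i$.
- At clock value $n+\ell-1$, for $1\le\ell\le\Delta$, each node of depth $\ell$ is computed from its inputs. Constant nodes have depth 1.
- At clock value $T-1$, all variables are set to zero.
- In every other case, a variable other than the clock keeps its value.

The payoff variable is $e_1$. The parents of a variable are among the clock bits, the variable itself and its circuit inputs. Each table thus has at most $8TD$ entries, and

$$N=O(n^4TD)=O(Sn^5\log n)\le n^6S$$

for large $n$.

**Lemma 3** *The first three claims of Theorem 1 hold.*

**Proof:** *Short solutions.* From any state, the start state is reached within $T$ steps. A deterministic stationary policy then repeats one cycle of length $T$. Its average payoff over $T'$ steps is therefore within $2T/T'$ of the limit.

Actions matter only while the clock is below $n$. After that all nodes are recomputed, and $e_1$ becomes 1 exactly if $x=w$. So playing $w_i$ at clock value $i-1$ is optimal from every state. This policy is paid on at least $T-n-\Delta\ge T/2$ steps of each cycle. At a reachable state, all present and future payoffs depend on $z$ only through whether the typed strings equal $w$. Hence $w$ determines the optimal action values there.

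*With a model.* Keep an estimate $\hat z$, initially zero. In each cycle, compute the password $\hat w$ of $\hat z$ and type it. At every door reached, copy the observed values $u_{j,h}$ into the corresponding cells of $\hat z$. If $\hat w$ reaches door $j$ but does not pass it, then one of these cells was wrong, and it is now permanently correct. So at most $nmD\le N$ cycles fail. After the first success, repeat the same string.

*With a simulator.* Given $w_{<j}$, compute its addresses. For each $h$, query a state that has these addresses, has $e_{j+1}=1$, and has the clock value at which $u_{j,h}$ is computed. The parity of the $m$ answers is $w_j$. This takes $nm$ queries in all, and room for a constant number of states. $\square$

### 4.4 The Door Lemma

A *trial* consists of choosing a string $x$ and seeing the value of every node of $C_z(x)$. A *strategy* is a deterministic rule that makes a bounded number of trials, choosing each one, and deciding when to stop, from the earlier results. Strategies have unlimited memory, but begin with no information about $z$. From now on $z$ is uniformly random.

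For an interval $I$ of consecutive trials, let $P_j(I)$ be the number of *distinct* strings tried in $I$ that pass door $j$. Let $P_{n+1}(I)$ be the number of distinct strings tried. Thus $P_{j+1}(I)$ counts the strings that reach door $j$.

**Lemma 4** *(Door Lemma) Fix a strategy and a door $j$.*

*(a) With probability at least $1-e^{-3S}$, every initial interval $I$ of the run with $P_{j+1}(I)\le K$ satisfies*

$$\tfrac75P_j(I)\le P_{j+1}(I)+a. \tag{4}$$

*(b) If $I$ is the whole run, and $P_{j+1}(I)\le K$ always, then $\mathbf E\,P_j(I)\le\frac57\mathbf E\,P_{j+1}(I)$.*

**Proof:** Condition on the secret tables of all other doors. These determine which strings reach door $j$. By (3), the result of a trial that does not reach door $j$ is independent of that door's tables. The result of a trial $x$ that reaches it depends on those tables only through the $m$ cells of $x_{<j}$, and we say that the trial *reads* these cells. Given the history, the contents of all unread cells are independent and uniform.

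Consider the first trial that reaches door $j$ with a given prefix $y=x_{<j}$. Call $y$ *fresh* if it has an unread cell at that moment. In that case $F_j(y)$ is uniform given the history, so the trial passes with conditional probability $1/2$. Let $X$ be a running sum that gains $1/2$ when such a trial passes, and loses $1/2$ when it fails. Then $X$ is a martingale whose nonzero steps are fair coin tosses.

Fix an initial interval with $P_{j+1}\le K$, and let $Y$ be the set of prefixes $x_{<j}$ of its strings that reach door $j$. Then $|Y|\le K$, so by Lemma 2 at least $\frac45m|Y|$ cells have been read. Each fresh prefix contributes at most $m$ new cells, and the others contribute none. The number $f$ of fresh prefixes is thus at least $\frac45|Y|$.

Let $G$ be the number of prefixes in $Y$ whose first trial at door $j$ passed. Then

$$G\le(|Y|-f)+\tfrac12f+X\le\tfrac35|Y|+X.$$

Apart from these first trials, $P_{j+1}-|Y|$ distinct strings have reached the door.A string that passes door $j$ is determined by $x_{<j}$, since it satisfies $x_i=F_i(x_{<i})$ for every $i\ge j$. Hence $P_j\le|Y|$, and

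$$P_j\le G+P_{j+1}-|Y|\le P_{j+1}-\tfrac25|Y|+X\le P_{j+1}-\tfrac25P_j+X.$$

That is,

$$\tfrac75P_j\le P_{j+1}+X. \tag{5}$$

While $P_{j+1}\le K$, the sum $X$ has made at most $K$ nonzero steps. By Hoeffding's maximal inequality, it exceeds $a$ during those steps with probability at most $e^{-2a^2/K}=e^{-3S}$. This proves (a). For (b), the run has bounded length, so $\mathbf EX=0$ at its end, and we take expectations in (5). $\square$

### 4.5 The "Remember or Repeat" Lemma

Lemma 4 concerns only the beginning of a run. An agent that remembers the tables will later violate (4). We now show that an agent that never violates it must do an exponential amount of work.

**Definition 3** *A run is* **forgetful** *if (4) holds for every door $j$ and every interval $I$, initial or not, with $P_{j+1}(I)\le K$.*

**Lemma 5** *(Remember or Repeat Lemma) In a forgetful run, for every interval $I$ and every $1\le j\le n+1$,*

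$$P_j(I)\le3a+(3/4)^{n+1-j}|I|. \tag{6}$$

**Proof:** We use downward induction on $j$. The case $j=n+1$ is trivial. Assume (6) for $j+1$, and put $\theta=(3/4)^{n-j}$.

Cut $I$ into consecutive pieces of length $\lceil80a/\theta\rceil$, allowing the last piece to be shorter. There are at most $1+\theta|I|/(80a)$ pieces. For each piece $I'$,

$$P_{j+1}(I')\le3a+\theta|I'|\le83a+1\le K.$$

So (4) applies, and gives $P_j(I')\le\frac57(4a+\theta|I'|)$. Every string counted by $P_j(I)$ is counted in some piece. Therefore

$$P_j(I)\le\frac57\Big(4a+\frac{\theta|I|}{20}+\theta|I|\Big)\le3a+\frac34\theta|I|.\qquad\square$$

The additive term in (6) still leaves room for the one string that matters. The next lemma deals with it.

**Lemma 6** *For any strategy making at most $\tau$ trials, the probability that its run is forgetful and includes the password is at most $7\tau(3/4)^n$.*

**Proof:** We may assume that $\tau(3/4)^n\le1$. Let $i\ge0$ be least with $(3/4)^i\tau\le a$. Then $i\le n$, and we set $J=n+1-i$.

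Modify the strategy to stop as soon as $P_J$, counted from the beginning, reaches $4a+1$. By Lemma 5, a forgetful run has $P_J\le4a$, so it is unaffected.

Every run of the modified strategy has $P_J\le5a\le K$. It also satisfies

$$P_J\le7\tau(3/4)^i.$$

For $i=0$ this follows from $P_J\le\tau$. For $i\ge1$ it follows from $P_J\le5a$ and $a<(3/4)^{i-1}\tau$.

For each $j<J$ we have $P_{j+1}\le P_J\le K$. Lemma 4(b) thus applies to all of these doors, and

$$\Pr[P_1\ge1]\le\mathbf EP_1\le(5/7)^{n-i}\cdot7\tau(3/4)^i\le7\tau(3/4)^n.\qquad\square$$

### 4.6 Completing the Proof

It remains to prove (1). We may assume that $\tau\le(4/3)^n$. Fix the learner's random string. The bound will hold for each such string, and hence on average.

Divide the first $\tau$ actions into *episodes*, beginning a new one at each visit to the start state. The *configuration* of an episode is the pair consisting of the time and the memory content at its beginning. There are at most $\tau2^S$ configurations.

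The states seen while typing do not depend on $z$, so the configuration determines the string typed. If the episode is cut short during typing, complete the string with zeros. Everything else seen in the episode, and therefore the next configuration, is determined by the configuration and the result of the trial on that string. Thus the learner, started from any fixed configuration $c$ and run until time $\tau$, is a strategy with at most $\tau$ trials.

Let $B(c)$ be the set of secrets $z$ for which this strategy violates the conclusion of Lemma 4(a) at some door. Then

$$\Pr[z\in B(c)]\le ne^{-3S}. \tag{7}$$

Every interval of the actual run is an initial interval of the run from some configuration. So if the actual run is not forgetful, it visits a configuration $c$ with $z\in B(c)$. Since $n\le 2^S$ and $\tau\le2^S$, a union bound over all configurations gives

$$\Pr[\text{the run is not forgetful}]\le\tau2^S\cdot ne^{-3S}\le(8/e^3)^S\le2^{-n}.$$

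Payoff requires typing the password. By Lemma 6, its probability is at most $7\tau(3/4)^n+2^{-n}\le8\tau(3/4)^n$. This proves Theorem 1. $\square$

The argument also says something about learners with unlimited memory: to succeed quickly, they must at some time hold a large amount of information about the transition tables.

**Corollary 7** *Fix $\tau$ and a deterministic learner for the family of Theorem 1, with any amount of memory. Each configuration $c$ determines a set $B(c)$, containing at most a $2^{-3S}$ fraction of the family, with the following property. For uniform $z$, the probability that the learner is paid within $\tau$ actions without visiting a configuration $c$ with $z\in B(c)$ is at most $7\tau(3/4)^n$.*

**Proof:** Combine (7) with Lemma 6, and note that $ne^{-3S}\le2^{-3S}$. $\square$

## 5 The Unfactored Case

In this section $N$ is the number of states, and the learner sees the name of its current state. A *$T$-goal MDP* is a deterministic two-action MDP with one absorbing state of payoff 1, reachable from every state within $T$ steps. All other states have payoff 0. Here an optimal plan from any given state takes $T$ bits.

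Kearns and Singh showed that the resets assumed by Fiechter (1994) are unnecessary for polynomial-time learning. The next theorem shows that dispensing with them can require much more memory than a plan. The cost of small memory is superpolynomial, but it is no longer exponential.

**Theorem 8**

*(a) Let $N$ be sufficiently large, and let $\log^2N\le S\le N^{1/5}$. There is a family of $T$-goal MDPs with at most $N$ states and $T=O(\log^2N)$, in which an $O(T)$-bit learner with resets reaches the goal in $O(N)$ actions. Every $S$-bit learner without resets needs $N^{\Omega(\log N/\log S)}$ actions to reach the goal of a random member with probability above $1/S$.*

*(b) An $O(T\log^2N)$-bit learner without resets reaches the goal of every $T$-goal MDP on $N\ge2$ states within $N^{O(\log N\log 2T)}$ actions.*

Part (a) is weaker than Theorem 1 in one further respect. The plan from each state is short, but a complete optimal policy takes more than $S$ bits.

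**Proof of (a):** Put $b=\lfloor\frac12\log N\rfloor$, $Q=2^b$, $R=4S$ and $L=\lfloor b/\log R\rfloor$. Then $L\ge2$, $R^L\le Q$ and $Lb\le S$.

A *room* is a vector $r\in\mathbb Z_R^{L-1}$. Each room has doors $1,\dots,L$, met in increasing order. At a door, the agent types $b$ bits, which are then compared with a key. The key of door $j<L$ is $\kappa_j(r_j)$, and door $L$ has a single key. All keys are independent and uniform.

A correct key leads to the next door, or from door $L$ to the goal. A wrong key at door $j$ leads back to door 1 and, if $j\ge2$, adds one to $r_{j-1}$. The agent starts at door 1 of room 0. There are $R^{L-1}L(Q-1)+1\le N$ states, and we may take $T=(L+1)b$.

With resets, the agent can stay in room 0 and find its keys one after another. This takes $O(LQT)=O(N)$ actions and $O(T)$ bits.

Now forbid resets, fix the learner's random string, and let $\tau=(Q/8)^{L-1}$. An *attempt* runs from door 1 to a wrong key or to the goal. We claim that, with probability at least $1-2^{-S}$, the following holds during the first $\tau$ actions:

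> For every $j<L$, each interval of attempts with $R$ failures at door $j+1$ has at least $RQ/8$ failures at door $j$.

Only failures at door $j+1$ change $r_j$. So in such an interval the agent enters all $R$ keys of door $j$ correctly.

Fix the keys of the other doors, and fix the time, memory and room at the start of the interval. Record as right or wrong each guess at a key of door $j$ that has not yet been entered correctly in the interval. This binary record determines the run up to the last key found, and hence determines all $R$ keys. At most $\binom{R+RQ/8}{R}$ such records have fewer than $RQ/8$ wrong guesses. The probability of a violation is therefore at most

$$\binom{R+RQ/8}{R}Q^{-R}\le\Big(\frac eQ+\frac e8\Big)^R\le2^{-4S}.$$

There are at most $L\cdot\tau\cdot2^S\cdot R^{L-1}\le2^{3S}$ choices of door, time, memory and room. This proves the claim.

Except with probability $R/Q\le1/R$, the learner cannot reach the goal without first failing $R$ times at door $L$. Suppose that it does so within $\tau$ actions. Apply the claim repeatedly, each time splitting the failures at a door into consecutive groups of $R$. We obtain at least $R(Q/8)^{L-1}>\tau$ failures at door 1, a contradiction. So the success probability is at most $1/R+2^{-S}\le1/S$. Finally, $\tau=N^{\Omega(\log N/\log S)}$. $\square$

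**Proof of (b):** We may assume that $T$ is a power of two and at most $2N$. The algorithm stops as soon as it sees the goal.

First suppose that the agent can reset to a state $v$. Following Savitch (1970), we define $\mathrm{Find}(u,y,\ell)$. Given an action sequence $u$ from $v$, it returns an extension of length at most $\ell$ ending at state $y$, if one exists.

- For $\ell=1$, execute $u$, $u0$ and $u1$, resetting after each.
- For $\ell>1$, go through all state names $y'$. Call $\mathrm{Find}(u,y',\ell/2)$, and if it returns $u'$, call $\mathrm{Find}(uu',y,\ell/2)$.

Calling $\mathrm{Find}$ with empty $u$, $\ell=T$ and every $y$ visits the goal. This *search* uses $E=N^{O(\log2T)}$ actions and resets, and $O(T+\log N\log2T)$ bits.

We replace resets by homing, in the spirit of Rivest and Schapire (1993). We build deterministic procedures $H_i$ and sets $Z_i$ with $|Z_i|\le N/2^i$. From any state, $H_i$ either reaches the goal or halts in $Z_i$. The procedure $H_0$ does nothing, and $Z_0$ contains all states.

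Given $H_i$ and $v\in Z_i$, run the search from $v$ with $H_i$ in place of each reset. If every call returns to $v$, the goal is found. Otherwise, stop after the first call that ends elsewhere, and name that state $g(v)$. Thus $g$ is a partial map from $Z_i$ to itself with no fixed point, and it is undefined only where the goal is found.

The procedure $H_{i+1}$ runs $H_i$ and then applies $g$ a total of $N$ times. Unless it has found the goal, it is now on a cycle of $g$. It goes around once to find the least name on the cycle, and then continues to that state. Let $Z_{i+1}$ consist of these least states. The cycles are disjoint and have length at least two, so $|Z_{i+1}|\le|Z_i|/2$.

For $i=\lfloor\log N\rfloor+1$ the set $Z_i$ is empty, so $H_i$ reaches the goal. Each level multiplies the bound on actions by $O(NE)$, and adds $O(T+\log N\log2T)$ bits. The stated bounds follow. $\square$

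## 6 Future Work

- **A sharper threshold.** In our factored family, $S$ bits are too few and $O(n^2S)$ bits are enough. We do not know whether some family with short optimal policies forces an efficient learner to store a constant fraction of the model.
- **Stochastic unfactored MDPs.** Theorem 8(b) uses determinism. It is open whether an $N$-state stochastic MDP with a short optimal policy can force more than quasi-polynomially many actions on a learner whose memory is polynomial in the policy's length, the horizon and $\log N$.
- **When forgetting is safe.** In our construction, correcting one decision invalidates the work done on all later ones. It would be useful to identify natural conditions on factored MDPs that exclude this effect and permit efficient exploration with little memory.
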